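\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}}
\newcommand{\gap}{\par\vspace{12pt}}

\title{Utilitarianism and Generic Equivalence of Utility Theories in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study societies that rank sure states by a positively weighted sum of continuous Alt's utility functions and rank lotteries in accordance with Harsanyi's axioms. The known theorems that identify NM utility with Alt's utility in such societies require one degree of freedom per person. We show that, for a generic profile of smooth ordinal preferences on a connected Euclidean region, three dimensions suffice for any number of persons. The two utility functions then agree up to a positive affine transformation, except possibly at a person's best and worst states, and this exception disappears if the NM utility function is continuous. With three or more persons, the dimension cannot be lowered without further assumptions. In dimension two, we recover the result for smooth Alt's utility and continuous NM utility. The general theorem behind the result in dimension three contains Hosoya's equivalence theorem.
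\end{abstract}

\section{Introduction}
A utilitarian ranks social states by adding up utilities, and must therefore say which numerical scale is to be added. Economic theory offers two candidates. The first is the scale of Alt (1936), whose differences measure how much a person gains from a change. The second is the scale of von Neumann and Morgenstern (1944), called NM utility, whose expectation ranks lotteries. Harsanyi (1955) proved an aggregation theorem for the second scale, and Harvey (1999) proved one for the first. Luce and Raiffa (1957) warned against confusing the two scales, and Sen (1976) questioned whether a sum of NM utilities deserves to be called utilitarian.

Hosoya (2023, Theorem 3) showed that the axioms of the two aggregation theorems jointly force the two scales to coincide. He assumes that both scales are continuous and that the society is semi-separable, which means that every combination of individual welfare levels is realized by some state. He also gives a one-dimensional counterexample without semi-separability. The closest other work is Fleurbaey and Mongin (2016). They start from a utilitarian order on sure states, and reach the same conclusion under a full-dimensionality condition on the set of utility vectors. The general tool for such results is the theorem of Rad\'o and Baker (1987) on the Pexider equation, which handles utility sets with connected and dense interior; see also Leonetti and Schwaiger (2019). Broome (1991) gives a related argument, and Chateauneuf and Wakker (1993) study additive representations on full-dimensional subsets of products.

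These results need as many degrees of freedom as there are persons. They do not apply when four people with smooth preferences choose the levels of three public goods, let alone when a whole town does so.

We show that the required dimension does not, in general, grow with the population. Throughout, the ethical order is utilitarian in Alt's utility functions, and lotteries are ranked as in Harsanyi's theorem. Theorem 1 replaces semi-separability by a weaker ordinal condition, which we call richness. Theorem 2, our main result, states that a generic profile of smooth preferences on a region of dimension at least three is rich. For such a profile, the two scales coincide for all utilitarian weights and all continuous Alt's utility functions at once. Continuity of NM utility is needed only to include a person's best and worst states. With three or more persons, this statement is false in dimensions one and two (Proposition 2). Theorem 3 restores it in dimension two when Alt's utility is smooth and NM utility is continuous.

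Like Fleurbaey and Mongin, we assume the utilitarian form on sure states, which is the conclusion of Harvey's theorem. In Hosoya's setting it follows from Harvey's axiom, so that his theorem is a special case of Theorem 1 (Proposition 1). In large societies, Harvey's axiom alone is provably insufficient (Proposition 3).

The Pexider equation is of no direct use when the utility set has no interior. Instead, we turn the ordinal equivalence of two sums into a linear equation with one unknown function for each pair of persons. Equations of this kind are the abelian relations of web geometry; see Pereira and Pirio (2015) and Lehmann (2017). It is known that a general planar web has no such relation (see Ripoll, 2007). We borrow two further ideas. Counting Taylor coefficients goes back to the discussion of the thirteenth problem in Hilbert (1902), and inverting a generic differential operator by another differential operator is due to Gromov (1986, Section 2.3.8). We prove the versions that we need.

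Section 2 fixes the definitions, and Section 3 states the theorems. Section 4 examines which hypotheses can be removed, and Section 5 concludes. All proofs are collected in the appendix.

\section{Preliminaries}
\subsection{Societies and Two Kinds of Utility}
We follow the terminology of Hosoya (2023). Let $X$ be a nonempty set and $N=\{1,...,n\}$, where $n\ge 2$. A {\bf society} consists of an ethical weak order $\succsim_0$ on $X$ and a {\bf profile} $(\succsim_i)_{i\in N}$ of individual weak orders. It obeys the {\bf Pareto criterion} if $x\succ_0y$ whenever everyone weakly prefers $x$ to $y$ and someone does so strictly. It is {\bf semi-separable} if, given $x_1,...,x_n\in X$, some state $x$ satisfies $x\sim_ix_i$ for all $i\in N$. We write $X_i$ for the set of states that are neither best nor worst for $\succsim_i$.

An {\bf Alt's system} $\ge_i$ is a weak order on the pairs $[x,y]\in X^2$, read as changes from $y$ to $x$. We call $u_i:X\to\mathbb{R}$ an {\bf Alt's utility function} for $i$ if $u_i$ represents $\succsim_i$ and $[x,y]\mapsto u_i(x)-u_i(y)$ represents $\ge_i$. Similarly, let $\succeq_i$ be a weak order on the finitely supported lotteries on $X$. We call $u_i^*:X\to\mathbb{R}$ an {\bf NM utility function} for $i$ if $u_i^*$ represents $\succsim_i$ and $P\mapsto E_P[u_i^*]$ represents $\succeq_i$. The same definitions apply to the index $0$.

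\subsection{The Utilitarian Assumptions}
The axioms of Harsanyi and Harvey are, respectively, the following.
\begin{itemize}
\item[(i)] Two lotteries that are indifferent under every $\succeq_i$, $i\in N$, are indifferent under $\succeq_0$.
\item[(I)] Two changes that are indifferent under every $\ge_i$, $i\in N$, are indifferent under $\ge_0$.
\end{itemize}
We work with two assumptions.
\begin{itemize}
\item[(A)] Each $i\in N$ has an Alt's utility function $u_i$ with convex range, and $\succsim_0$ is represented by $v=\sum_{i\in N}a_iu_i$ for some $a_1,...,a_n>0$.
\item[(H)] There are NM utility functions $v^*$ for $0$ and $u_i^*$ for each $i\in N$, and axiom (i) holds.
\end{itemize}
The range of a continuous function on a connected space is convex. Under (H), Harsanyi's theorem (see Hosoya, 2023, Theorem 1) provides real numbers $b_0,...,b_n$, of unrestricted sign, such that
\begin{equation}\label{har}
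v^*=b_0+\sum_{i\in N}b_iu_i^*.
\end{equation}

For later examples, note the following converse. Suppose that $u_i$ and $u_i^*$ both represent $\succsim_i$, that each $u_i$ has convex range, and that $\sum_iu_i$ and $\sum_iu_i^*$ represent the same order. Then these functions generate Alt's systems and lottery orders satisfying (A), (H), and (I).

\subsection{Rich Profiles}
In this paper, smooth means $C^\infty$. A subset of a Euclidean space is a {\bf region} if its interior is nonempty, connected, and dense in it.

Let $M\subset N$ have at least two elements, and let $w=(w_j)_{j\in M}$ be smooth functions near $p\in\mathbb{R}^d$. Given smooth functions $\rho_{jk}:\mathbb{R}^2\to\mathbb{R}$, one for each pair $j<k$ in $M$, define the two-form
\begin{equation}\label{omega}
\Omega[w,\rho]=\sum_{j<k}\rho_{jk}(w_j,w_k)\,dw_j\wedge dw_k.
\end{equation}
Here $dw_j\wedge dw_k$ may be read as the antisymmetric matrix whose $(\ell,m)$ entry is $\partial_\ell w_j\partial_mw_k-\partial_mw_j\partial_\ell w_k$. We call $w$ {\bf diverse} at $p$ if its gradients at $p$ are pairwise linearly independent and, on some neighborhood of $p$, there are linear differential operators $L_{jk}$ with smooth coefficients such that
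\begin{equation}\label{inv}
L_{jk}\Omega[w,\rho]=\rho_{jk}(w_j,w_k)\quad\mbox{for all }\rho\mbox{ and all }j<k.
\end{equation}
In words, the contribution of each pair can be recovered from the total. If all the gradients are linearly independent, then so are the forms $dw_j\wedge dw_k$, and operators of order zero suffice.

Now let $X$ be arbitrary. A state $x$ is {\bf regular} for $i$ if there are a set $M\subset N$ containing $i$ and at least one other person, an open set $U$ in a Euclidean space, a point $p\in U$, and a map $\sigma:U\to X$ with $\sigma(p)=x$, such that the following hold.
\begin{enumerate}[1)]
\item Each person outside $M$ is indifferent among all states in $\sigma(U)$.
\item For $j\in M$ and $z\in X$, the sets $\{y\,|\,\sigma(y)\succ_jz\}$ and $\{y\,|\,z\succ_j\sigma(y)\}$ are open.
\item There are smooth functions $(w_j)_{j\in M}$ on $U$, diverse at $p$, such that $\sigma(y)\succsim_j\sigma(y')$ if and only if $w_j(y)\ge w_j(y')$.
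\end{enumerate}
The profile is {\bf rich} for $i$ if every indifference class of $\succsim_i$ in $X_i$ contains a state that is regular for $i$. This condition involves only the ordinal preferences of the individuals. The next result relates it to the earlier hypotheses.

\head{Proposition 1}. Let $X$ be a connected topological space, and let each $i\in N$ have a continuous Alt's utility function $u_i$. Suppose that $M=\{j\in N\,|\,u_j\mbox{ is not constant}\}$ has at least two elements, and that $S=\{(u_j(x))_{j\in M}\,|\,x\in X\}$ is a region in $\mathbb{R}^M$. The latter condition holds if the society is semi-separable. Then:
\begin{enumerate}[1)]
\item The profile is rich for every person.
\item If the society obeys the Pareto criterion, has an Alt's utility function for $0$, and satisfies (I), then (A) holds.
\end{enumerate}

\subsection{Generic Profiles}
Let $X\subset\mathbb{R}^d$ be a region, and fix an open set $O\supset X$. Give $\mathscr{W}=C^\infty(O,\mathbb{R}^n)$ the topology of uniform convergence of all derivatives on compact sets. Each $w\in\mathscr{W}$ defines the profile on $X$ in which $w_i$ represents $\succsim_i$. We attach no cardinal meaning to $w_i$.

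Let $\mathscr{Q}_D\subset\mathscr{W}$ be the space of polynomial maps of degree at most $D$. A set $\mathscr{N}\subset\mathscr{W}$ is {\bf negligible} if it is a countable union of closed sets and there is $D_0$ such that, for all $D\ge D_0$ and all $w\in\mathscr{W}$, the set $\{q\in\mathscr{Q}_D\,|\,w+q\in\mathscr{N}\}$ has Lebesgue measure zero. A property holds for {\bf generic} $w$ if it holds outside a negligible set.

Such a property holds on a dense $G_\delta$ subset of $\mathscr{W}$, and it is prevalent in the sense of Hunt et al.\ (1992). It also holds for almost every polynomial profile of sufficiently high degree.

\section{Main Results}
We begin with the general equivalence theorem.

\head{Theorem 1}. Let $X$ be any nonempty set, and suppose that a society on $X$ satisfies (A) and (H). If its profile is rich for $i$, then there exist $\alpha_i>0$ and $\beta_i\in\mathbb{R}$ such that
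\begin{equation}\label{main}
u_i^*(x)=\alpha_iu_i(x)+\beta_i
\end{equation}
for all $x\in X_i$. If $u_i^*$ has convex range, then \eqref{main} holds for all $x\in X$.

\gap
Under the hypotheses of Hosoya's Theorem 3, Proposition 1 gives richness and (A), and each $u_i^*$ has convex range. In that setting, both kinds of utility function are unique up to positive affine transformations (Hosoya, 2023, Section 2). Hence his theorem follows from Theorem 1. The next theorem shows how much further richness reaches.

\head{Theorem 2}. Let $n\ge 2$, and let $X\subset\mathbb{R}^d$ be a region with $d\ge\min\{n,3\}$. For generic $w\in\mathscr{W}$, the profile defined by $w$ is rich for every person, and every society with this profile that satisfies (A) and (H) has the following properties.
\begin{enumerate}[1)]
\item For each $i\in N$, there are $\alpha_i>0$ and $\beta_i$ such that \eqref{main} holds on $X_i$. It holds on $X$ if $u_i^*$ is continuous.
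\item There is $c>0$ such that $b_i\alpha_i=ca_i$ for all $i\in N$. Thus, $b_1,...,b_n$ in \eqref{har} are positive, and $v^*-cv$ is constant on $\bigcap_iX_i$.
\end{enumerate}

In dimension two, we need some regularity of the cardinal scales.

\head{Theorem 3}. Let $n\ge 2$, and let $X\subset\mathbb{R}^2$ be a region. For generic $w\in\mathscr{W}$, the following is true. If a society with the profile defined by $w$ satisfies (A) and (H), all $u_i$ are smooth on the interior of $X$, and all $u_i^*$ are continuous, then each $u_i^*$ is a positive affine transform of $u_i$ on $X$.

\gap
As an example, let $X=[0,1]^3$ describe three public goods, and let $n\ge 4$. The maps $w$ whose components have positive gradients and negative definite Hessians on $X$ form a nonempty open subset of $\mathscr{W}$. For each of them, $w(X)$ has empty interior in $\mathbb{R}^n$, and so does its image under continuous strictly increasing transformations of the coordinates. Semi-separability and full dimensionality therefore fail throughout this open set. Theorem 2 applies to its generic member.

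To see the idea, suppose for a moment that $a_ju_j=f_j(w_j)$ and $b_ju_j^*=g_j(w_j)$ with smooth $f_j,g_j$. Since $v$ and $v^*$ have the same level sets,
\[0=dv\wedge dv^*=\sum_{j<k}(f_j'g_k'-g_j'f_k')\,dw_j\wedge dw_k.\]
Regard each coefficient as an arbitrary function of two variables. Up to order $r$, these unknown functions have a number of Taylor coefficients that grows like $r^2$, whereas the equation imposes a number of conditions that grows like $r^3$. Whatever $n$ is, the conditions eventually outnumber the unknowns. For generic $w$, this forces $f_j'g_k'=g_j'f_k'$. Because \eqref{inv} is linear, it can be integrated by parts, and so the argument survives when $f_j$ and $g_j$ are not differentiable.

\head{NOTE}: The order of the quantifiers in Theorems 2 and 3 matters. The exceptional set is fixed before the weights, the ethical order, and the two cardinal scales are chosen. Outside this set, no choice of these objects that meets the hypotheses can produce a counterexample.

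\section{Discussion}
\subsection{The Dimension of the State Space}
The bound on $d$ in Theorem 2 is exact.

\head{Proposition 2}. Let $X=[-1,1]^d$, where $1\le d<\min\{n,3\}$. For every $w$ in a nonempty open subset of $\mathscr{W}$, some society with the profile defined by $w$ satisfies (A) and (H) with smooth $u_1,...,u_n$, although $u_1^*$ is not an affine function of $u_1$ on $X_1$. If $d=1$, the NM utility functions can also be taken to be smooth.

\gap
For $d=2$, the example uses a jump in $u_1^*$. Hence continuity of NM utility cannot be dropped from Theorem 3 when $n\ge3$. We do not know whether smoothness of Alt's utility in that theorem can be weakened to continuity.

\subsection{Exceptional Profiles}
Genericity cannot be omitted in any dimension. Let $n=d+1$ persons divide one unit of money, and let each care only about his or her own share $x_i>0$. Put $u_i=\sqrt{x_i}$ and $u_i^*=\sqrt{x_i}+x_i$. The two sums differ by a constant, so that (A) and (H) hold, but the scales differ for everyone. For $n\ge4$, Theorem 2 shows that this disagreement is fragile: arbitrarily small consumption externalities can make it impossible.

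\subsection{Harvey's Axiom and Its Conclusion}
One may ask whether (I) can replace the utilitarian form in (A), as it does in Proposition 1. In a large society it cannot, because the premise of (I) is then met only trivially.

\head{Proposition 3}. Let $X\subset\mathbb{R}^d$ be a region and $n>4d$. For generic $w$, there is a society with the profile defined by $w$ that obeys the Pareto criterion, has smooth Alt's and NM utility functions for $0,...,n$, and satisfies (i) and (I), but in which no $u_i^*$, $i\in N$, is an affine function of $u_i$.

\gap
Thus, the generic equivalence concerns those who actually add up Alt's utilities. Unanimity with respect to changes does not by itself commit one to it.

\section{Conclusion}
Consider a society that adds up continuous Alt's utilities and satisfies Harsanyi's axioms. For generic smooth preferences on a region of dimension at least three, we have shown that each person's NM utility agrees with his or her Alt's utility away from the best and worst states, and everywhere if the NM utility is continuous. The size of the population plays no role. A utilitarian who shares the view of Luce and Raiffa therefore cannot, in general, keep the two scales apart merely by rejecting semi-separability or by excluding side-payments.

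\appendix
\section{Proofs}
\subsection{Proof of Proposition 1}
Write $u=(u_j)_{j\in M}$. Each $u_j(X)$, $j\in M$, is a nondegenerate interval. Under semi-separability, $S$ is the product of these intervals and hence a region.

If $i\notin M$, then $X_i$ is empty and richness is trivial. Let $i\in M$, and let $U$ be the interior of $S$. Choose $\sigma:U\to X$ with $u(\sigma(y))=y$, and put $w_j(y)=y_j$. The gradients are linearly independent, so every $\sigma(y)$ is regular for $i$. The $i$-th projection of $U$ is an interval that is dense in $u_i(X)$. It therefore contains the interior of $u_i(X)$, which is $u_i(X_i)$. This proves 1).

For 2), let $u_0$ be an Alt's utility function for $0$. Axiom (I) says that
\begin{equation}\label{diff}
u(x)-u(y)=u(z)-u(z')\ \Rightarrow\ u_0(x)-u_0(y)=u_0(z)-u_0(z').
\end{equation}
Taking $z=z'$, we can write $u_0=H\circ u$. Choose an open ball $B\subset S$ of radius $\varepsilon$. By \eqref{diff}, $H((s+t)/2)=(H(s)+H(t))/2$ on $B$. By the Pareto criterion, $H$ is strictly increasing, and hence locally bounded on $B$. A locally bounded solution of Jensen's equation on an open convex set is affine (Kuczma, 2009, ch.13). So $H(s)=a\cdot s+a_0$ on $B$, with all $a_j>0$ for $j\in M$.

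If $\|u(x)-u(y)\|<\varepsilon$, then $u(x)-u(y)$ is a difference of two points of $B$, and \eqref{diff} gives $u_0(x)-u_0(y)=a\cdot(u(x)-u(y))$. Thus $u_0-a\cdot u$ is locally constant, and hence constant, on $X$. Setting $a_j=1$ for $j\in N\setminus M$ yields (A). $\blacksquare$

\subsection{Proof of Theorem 1}
The main work is the following local statement.

\head{Lemma 1}. Let $(w_j)_{j\in M}$ be diverse at $p$. For each $j$, let $f_j$ and $g_j$ be real functions on an open interval containing $w_j(p)$. Suppose that $f_j$ is continuous and strictly increasing, and that $g_j$ is nondecreasing or nonincreasing. If
\[F=\sum_jf_j(w_j),\qquad G=\sum_jg_j(w_j)\]
represent the same order near $p$, then there is $c>0$ such that each $g_j-cf_j$ is constant near $w_j(p)$.

\head{Proof of Lemma 1}. Diversity is preserved by linear changes of coordinates, so we may assume that $\partial_\ell w_j(p)\ne0$ for all $\ell$ and $j$. Take an open cube $U$ centered at $p$, so small that these derivatives do not vanish, and \eqref{inv} and the other hypotheses hold, on a neighborhood of $\bar U$. Then $G=\phi(F)$ on $\bar U$ for a bounded nondecreasing function $\phi:\mathbb{R}\to\mathbb{R}$. Put $\Phi(t)=\int_0^t\phi$.

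Restrict $f_j,g_j$ to the compact interval $w_j(\bar U)$, and extend them to $\mathbb{R}$ by their values at the endpoints. Let $f_j^\varepsilon,g_j^\delta$ be their convolutions with nonnegative mollifiers of widths $\varepsilon,\delta$. Define $F^\varepsilon=\sum_jf_j^\varepsilon(w_j)$ and $G^\delta=\sum_jg_j^\delta(w_j)$.

\head{Step 1}. There are open intervals $I_j$, with $w_j(p)\in I_j\subset w_j(U)$, that have the following property. For $j<k$, $\xi\in C_c^\infty(I_j)$, and $\eta\in C_c^\infty(I_k)$, there exist $\psi_{\ell m}\in C_c^\infty(U)$ such that, for every $\rho$,
\begin{equation}\label{adj}
\iint\xi(s)\eta(t)\rho_{jk}(s,t)\,ds\,dt=\sum_{\ell<m}\int\psi_{\ell m}\,\Omega[w,\rho]_{\ell m}\,dy.
\end{equation}

\head{Proof of Step 1}. Complete $(w_j,w_k)$ to local coordinates $(s,t,z)$ near $p$. Choose the intervals so small that, for each of the finitely many pairs, $I_j\times I_k$ times a ball in $z$ corresponds to a subset of $U$. Let $\zeta$ be a test function on that ball with integral one; in dimension two, omit $z$ and $\zeta$. Define
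\[\chi=\xi(s)\eta(t)\zeta(z)\left|\det\frac{\partial(s,t,z)}{\partial y}\right|\in C_c^\infty(U).\]
The left side of \eqref{adj} equals $\int\chi\rho_{jk}(w_j,w_k)\,dy$, which is $\int\chi L_{jk}\Omega[w,\rho]\,dy$ by \eqref{inv}. Integration by parts gives the claim. $\blacksquare$

\head{Step 2}. For every $\psi\in C_c^\infty(U)$ and $\ell<m$,
\[\lim_{\delta\to0}\lim_{\varepsilon\to0}\int\psi\,(dF^\varepsilon\wedge dG^\delta)_{\ell m}\,dy=0.\]

\head{Proof of Step 2}. We first show that, for $h\in C_c^\infty(U)$ and any coordinate $m$,
\begin{equation}\label{lim}
\lim_{\delta\to0}\lim_{\varepsilon\to0}\int hG^\delta\partial_mF^\varepsilon\,dy=-\int\Phi(F)\,\partial_mh\,dy.
\end{equation}
Since $F^\varepsilon\to F$ uniformly, the inner limit is $-\int F\partial_m(hG^\delta)\,dy$. We evaluate this integral along the segments of $U$ parallel to the $m$-th axis.

On such a segment, every $w_j$ is strictly monotone. Hence $F$ is continuous and has bounded variation there, with a bound independent of the segment. The contribution of the segment is the Stieltjes integral $\int hG^\delta\,dF$. The functions $G^\delta$ are uniformly bounded and converge to $G$ at all but countably many points of the segment, and $dF$ has no atoms. Therefore,
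\[\int hG^\delta\,dF\to\int h\,\phi(F)\,dF=\int h\,d(\Phi\circ F)=-\int\Phi(F)\,\partial_mh\,dy_m.\]
The first equality is the chain rule for continuous functions of bounded variation. It is classical for continuous $\phi$, and it extends to our $\phi$, which is a bounded pointwise limit of continuous functions. Bounded convergence over the segments now gives \eqref{lim}.

By integration by parts, the integral in the statement equals
\[\int G^\delta(\partial_\ell\psi\,\partial_mF^\varepsilon-\partial_m\psi\,\partial_\ell F^\varepsilon)\,dy.\]
By \eqref{lim}, its iterated limit is $-\int\Phi(F)(\partial_m\partial_\ell\psi-\partial_\ell\partial_m\psi)\,dy=0$. $\blacksquare$

\head{Step 3}. There is $c\in\mathbb{R}$ such that $g_j-cf_j$ is constant on $I_j$ for every $j$.

\head{Proof of Step 3}. We have $dF^\varepsilon\wedge dG^\delta=\Omega[w,\rho]$ for
\[\rho_{jk}(s,t)=(f_j^\varepsilon)'(s)(g_k^\delta)'(t)-(g_j^\delta)'(s)(f_k^\varepsilon)'(t).\]
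Insert this into \eqref{adj} and use Step 2. For all $j\ne k$, $\xi\in C_c^\infty(I_j)$, and $\eta\in C_c^\infty(I_k)$, we obtain
\[\int\xi\,df_j\int\eta\,dg_k=\int\xi\,dg_j\int\eta\,df_k.\]
Since $f_k$ is strictly increasing, we can choose $\eta_k\in C_c^\infty(I_k)$ with $\int\eta_k\,df_k=1$. Put $c_k=\int\eta_k\,dg_k$. Then $dg_j=c_k\,df_j$ on $I_j$ for $j\ne k$, and testing with $\eta_j$ gives $c_j=c_k$. Call the common value $c$. The measure $dg_j$ has no atoms in $I_j$, so the monotone function $g_j$ is continuous there, and $g_j-cf_j$ is constant. $\blacksquare$

\gap
It remains to show that $c>0$. Near $p$, the function $G-cF$ is constant, and $F,G$ represent the same order. So it suffices to show that $F$ is not constant on any neighborhood of $p$. Suppose otherwise, and apply Step 1 to a smaller cube on which $F$ is constant. Let $j$ be the least element of $M$. Take $\rho_{jk}(s,t)=(f_k^\varepsilon)'(t)$ for $k>j$, and let the other components of $\rho$ vanish. Then $\Omega[w,\rho]=dw_j\wedge dF^\varepsilon$. Since $F^\varepsilon$ converges uniformly to a constant on the cube, integration by parts shows that the right side of \eqref{adj} tends to zero. Hence $\int\xi\,ds\int\eta\,df_k=0$ for all $\xi,\eta$ supported in the new intervals. This contradicts the strict monotonicity of $f_k$, and Lemma 1 follows. $\blacksquare$

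\gap
We turn to Theorem 1. If $u_i$ is constant, so is $u_i^*$, and there is nothing to prove. Otherwise, $u_i^*=\phi_i\circ u_i$ for a strictly increasing function $\phi_i$ on the interval $u_i(X)$, whose interior is $u_i(X_i)$.

Fix $t$ in this interior. By richness, $t=u_i(x)$ for a regular state $x$. Let $M,\sigma,p,w$ be as in the definition. For $j\in M$, the function $u_j\circ\sigma$ is continuous. Indeed, the sets $\{u_j\circ\sigma>s\}$ and $\{u_j\circ\sigma<s\}$ are open by condition 2) if $s\in u_j(X)$. If $s\notin u_j(X)$, each is empty or the whole domain, because $u_j(X)$ is convex. By condition 3), we can write
\[a_ju_j\circ\sigma=f_j(w_j),\qquad b_ju_j^*\circ\sigma=g_j(w_j),\]
where $f_j$ is strictly increasing and $g_j$ is monotone. Since $dw_j(p)\ne0$, both are defined near $w_j(p)$, and $f_j$ is continuous there.

By condition 1) and \eqref{har}, the sums $F$ and $G$ differ from $v\circ\sigma$ and $v^*\circ\sigma$ by constants. They thus represent the same order, and Lemma 1 applies. It shows that $b_i\phi_i(s)-ca_is$ is constant for $s$ near $t$, where $ca_i>0$. Hence $b_i\ne0$, and $\phi_i$ is affine near $t$.

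A locally affine function on an open interval is affine, and the slope of $\phi_i$ must be positive. This proves \eqref{main} on $X_i$. If $u_i^*(X)$ is convex, then the increasing function $\phi_i$ is continuous on $u_i(X)$, and \eqref{main} extends to the endpoints. $\blacksquare$

\subsection{Proof of Theorem 2}
We use three standard facts from Bochnak et al.\ (1998, ch.2). A projection of a semialgebraic set is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. An algebraic set of dimension $e$ is a finite union of smooth manifolds of dimension at most $e$.

Fix $d\ge2$ and $r\ge0$. Let $J$ be the vector space of $n$-tuples $W$ of polynomials on $\mathbb{R}^d$ that have degree at most $r+1$ and vanish at $0$. For a smooth $w$, let $\tau_yw\in J$ be the Taylor polynomial of degree $r+1$ of $w(y+\cdot)-w(y)$. Write $T^r$ for the Taylor polynomial of degree $r$ at $0$, applied entry by entry to two-forms. For a set $E$ of pairs in $N$, let $\Omega_E$ be the sum \eqref{omega} restricted to $E$, and let $E(i)$ consist of the pairs in $E$ that contain $i$. The set of all pairs is denoted by $E_0$.

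\head{Lemma 2}. Suppose that each $\rho_{jk}^\lambda(s,t)$ is a polynomial in $(\lambda,s,t)\in\mathbb{R}^K\times\mathbb{R}^2$, where $K<\binom{r+d}{d}$. Then there is a nonzero polynomial $Q$ on $J$ such that, whenever $Q(W)\ne0$, we have for all $E$, $i$, and $\lambda$,
\begin{equation}\label{impl}
T^r\Omega_E[W,\rho^\lambda]=0\ \Rightarrow\ \Omega_{E(i)}[W,\rho^\lambda](0)=0.
\end{equation}

\head{Proof of Lemma 2}. It is enough to treat one pair $(E,i)$, since the resulting polynomials can be multiplied. Let $Z\subset J\times\mathbb{R}^K$ be the semialgebraic set of $(W,\lambda)$ violating \eqref{impl}. Write
\[\Omega_{E(i)}=dW_i\wedge\theta,\qquad\Omega_E=dW_i\wedge\theta+\omega.\]
Here $\theta$ is the sum of the terms $\rho_{ik}^\lambda(W_i,W_k)dW_k$ for $k>i$ and $-\rho_{ki}^\lambda(W_k,W_i)dW_k$ for $k<i$, over the pairs in $E(i)$. It involves no derivative of $W_i$, and $\omega$ does not involve $W_i$ at all.

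Fix a point of $Z$. There $\theta(0)\ne0$, say $\theta_m(0)\ne0$. Choose $\ell\ne m$, and define
\[\Psi(W,\lambda)=T^r(\theta_m\partial_\ell W_i-\theta_\ell\partial_mW_i+\omega_{\ell m}).\]
This polynomial map vanishes on $Z$, and its target has dimension $\binom{r+d}{d}$. At the fixed point, its derivative with respect to $W_i$ in the direction $h$ is
\begin{equation}\label{lin}
T^r(\theta_m\partial_\ell h-\theta_\ell\partial_mh+\kappa h)
\end{equation}
for some polynomial $\kappa$ independent of $h$.

Restrict $h$ to the polynomials of degree at most $r+1$ that are divisible by $y_\ell$. They also form a space of dimension $\binom{r+d}{d}$. Suppose that \eqref{lin} vanishes for some such $h\ne0$. Let $\bar h$ be its lowest nonzero homogeneous part, of degree $e\in\{1,...,r+1\}$. The terms of degree $e-1$ in \eqref{lin} give
\[\theta_m(0)\partial_\ell\bar h-\theta_\ell(0)\partial_m\bar h=0.\]
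Thus $\bar h$ is constant along a direction transversal to the hyperplane $\{y_\ell=0\}$, on which it vanishes. This forces $\bar h=0$, a contradiction. Hence \eqref{lin} is bijective on this space, and $\Psi$ is a submersion at the fixed point.

It follows that $Z$ is covered by countably many smooth manifolds of dimension $\dim J+K-\binom{r+d}{d}<\dim J$. Its projection to $J$ has measure zero. Being semialgebraic, this projection lies in the zero set of a nonzero polynomial. $\blacksquare$

\head{Lemma 3}. Let $d=3$ and $r=3\binom{n}{2}$. There is a nonzero polynomial $Q_3$ on $J$ such that every smooth $w=(w_j)_{j\in N}$ with $Q_3(\tau_pw)\ne0$ is diverse at $p$.

\head{Proof of Lemma 3}. Let $\lambda$ list the coefficients of arbitrary polynomials $\rho_{jk}^\lambda$ of degree at most $r$. Then
\[K=\binom n2\binom{r+2}{2}=\frac r3\binom{r+2}{2}<\binom{r+3}{3},\]
so Lemma 2 provides a polynomial $Q$. Fix a nonempty $E$ and an index $i$. Write
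\[T^r\Omega_E[W,\rho^\lambda]=A(W)\lambda,\qquad\Omega_{E(i)}[W,\rho^\lambda](0)=B(W)\lambda,\]
where the entries of the matrices $A,B$ are polynomials in $W$. Let $e\ge1$ be the largest rank of $A(W)$, and let $\Delta_{E,i}$ be an $e\times e$ minor of $A$ that is not identically zero.

If $Q(W)\ne0$, then $\ker A(W)\subset\ker B(W)$, so the matrix obtained by stacking $A(W)$ and $B(W)$ has rank at most $e$. Its minors of size $e+1$ thus vanish on a dense set, and hence everywhere. Wherever $\Delta_{E,i}(W)\ne0$, each row of $B(W)$ is therefore a combination of the $e$ selected rows of $A(W)$. By Cramer's rule,
\[B(W)=C(W)A(W),\]
where the entries of $C$ are polynomials divided by $\Delta_{E,i}$.

Now take smooth $w$ and $\rho$, and a point $y$ with $\Delta_{E,i}(\tau_yw)\ne0$. Let $\rho_{jk}^\lambda$ be the Taylor polynomial of degree $r$ of $\rho_{jk}(w_j(y)+\cdot,w_k(y)+\cdot)$. Then $A(\tau_yw)\lambda$ lists the Taylor coefficients of $\Omega_E[w,\rho]$ at $y$ up to order $r$, and $B(\tau_yw)\lambda=\Omega_{E(i)}[w,\rho](y)$. So $y\mapsto C(\tau_yw)$ defines a linear differential operator, with smooth coefficients independent of $\rho$, that sends $\Omega_E[w,\rho]$ to $\Omega_{E(i)}[w,\rho]$.

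Let $Q_3$ be the product of all $\Delta_{E,i}$ and all the polynomials $(dW_j\wedge dW_k)_{12}(0)$, $j<k$. Suppose that $Q_3(\tau_pw)\ne0$. Then the gradients at $p$ are pairwise independent, and all the operators above are defined near $p$. Applying the operator for $(E_0,j)$ and then the one for $(E_0(j),k)$ sends $\Omega[w,\rho]$ to $\rho_{jk}(w_j,w_k)\,dw_j\wedge dw_k$. Dividing the $(1,2)$ entry by $(dw_j\wedge dw_k)_{12}$ gives $L_{jk}$. $\blacksquare$

\gap
We next place a suitable point in every indifference class.

\head{Lemma 4}. Let $X\subset\mathbb{R}^d$ be a region with $d\ge2$, and let $Q$ be a nonzero polynomial on $J$. For generic $w\in\mathscr{W}$, the following holds. For every $i\in N$ and every $t$ in the interior of $w_i(X)$, there is an interior point $p$ of $X$ with $w_i(p)=t$ and $Q(\tau_pw)\ne0$.

\head{Proof of Lemma 4}. Let $X^\circ$ be the interior of $X$. Fix $i$, a positive integer $m$, and two closed segments $S,S'\subset X^\circ$ with rational endpoints. Let $\mathscr{N}(i,m,S,S')$ be the set of $w$ for which some $p\in S$ and $p'\in S'$ satisfy $\|p-p'\|\ge1/m$ and
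\begin{equation}\label{three}
w_i(p)=w_i(p'),\qquad Q(\tau_pw)=0,\qquad Q(\tau_{p'}w)=0.
\end{equation}
By compactness, this set is closed.

Let $D\ge2r+3$. Polynomials of degree at most $D$ realize arbitrary Taylor coefficients up to order $r+1$ at any two distinct points $p,p'$. Indeed, let $h$ be affine with $h(p)=0$ and $h(p')=1$. The products of $h^{r+2}$ with polynomials of degree at most $r+1$ realize arbitrary data at $p'$ and zero data at $p$, and the roles of the points can be exchanged.

Fix $w$, and let $p\ne p'$ range over slightly longer open segments. By the preceding remark, the map sending $(q,p,p')$, $q\in\mathscr{Q}_D$, to the Taylor coefficients of $w+q$ up to order $r+1$ at $p$ and $p'$ is a submersion. The three equations in \eqref{three} involve disjoint sets of these coefficients, and so define an algebraic set of codimension at least three. Its preimage is a finite union of manifolds of dimension at most $\dim\mathscr{Q}_D+2-3$. The projection of this preimage to $\mathscr{Q}_D$ has measure zero. Hence the countable union $\mathscr{N}$ of all the sets $\mathscr{N}(i,m,S,S')$ is negligible.

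Suppose that $w\notin\mathscr{N}$, and that $t$ is interior to $w_i(X)$. Since $X^\circ$ is dense in $X$, it contains rational points $z,z'$ with $w_i(z)<t<w_i(z')$. Join them by a polygonal path in $X^\circ$ with rational vertices. This path contains a point $p$ with $w_i(p)=t$. Since $d\ge2$, the open set $X^\circ\setminus\{p\}$ is connected, and a second such path gives $p'\ne p$ with $w_i(p')=t$. As \eqref{three} fails, one of $p,p'$ has the required property. $\blacksquare$

\gap
We can now prove Theorem 2. If $n\ge3$, apply Lemma 4 to $Q_3$, regarded as a polynomial in the Taylor coefficients with respect to the first three coordinates. If $n=2$, apply it to $(dW_1\wedge dW_2)_{12}(0)$. Take $w$ outside the resulting negligible set.

Let $x\in X_i$. Since $X$ is connected, $w_i(x)$ is interior to $w_i(X)$. Lemma 4 gives an interior point $p\sim_ix$ at which the chosen polynomial does not vanish. Put $\sigma(y)=p+(y,0)$ for $y$ in a small ball around the origin of $\mathbb{R}^{\min\{n,3\}}$. Then $w\circ\sigma$ is diverse at $0$, by Lemma 3 if $n\ge3$, and by independence of the gradients if $n=2$. Condition 2) of regularity follows from the continuity of $w$. So $p$ is regular for $i$ with $M=N$, and the profile is rich.

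Assertion 1) follows from Theorem 1, because a continuous $u_i^*$ has convex range. For 2), apply Lemma 1, as in the proof of Theorem 1, at any one of the regular states just constructed. Such a state exists if some $w_i$ is nonconstant on $X$. We ensure this by also removing the negligible set $\{w\,|\,w_1(z)=w_1(z')\}$, for two fixed distinct $z,z'\in X$. Since $M=N$, we get one $c>0$ such that, for every $j\in N$, the function $b_j(\alpha_js+\beta_j)-ca_js$ is constant on an open interval. Hence $b_j\alpha_j=ca_j$, and the remaining claims follow from \eqref{har}. $\blacksquare$

\subsection{Proof of Theorem 3}
Let $d=2$ and $r=4n$. Apply Lemma 2 to
\begin{equation}\label{prod}
\rho_{jk}(s,t)=\xi_j(s)\eta_k(t)-\eta_j(s)\xi_k(t),
\end{equation}
where $\lambda$ lists the coefficients of polynomials $\xi_j,\eta_j$ of degree at most $r$. This is possible because $K=2n(r+1)<(2n+1)(r+1)=\binom{r+2}{2}$. Let $Q_2$ be the product of the resulting polynomial and all $(dW_j\wedge dW_k)_{12}(0)$, $j<k$. Passing to Taylor polynomials, we obtain the following fact.
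\begin{itemize}
\item[($*$)] Let $Q_2(\tau_yw)\ne0$, and let $\rho$ be given by \eqref{prod}, with $\xi_j,\eta_j$ smooth near $w_j(y)$. If $\Omega_E[w,\rho]$ and all its derivatives vanish at $y$, then $\Omega_{E(k)}[w,\rho](y)=0$ for every $k$.
\end{itemize}

Take $w$ satisfying the conclusion of Lemma 4 for $Q_2$, and an interior point $p$ with $Q_2(\tau_pw)\ne0$. We work in a small neighborhood of $p$ on which $Q_2(\tau_yw)\ne0$. There, $a_ju_j=f_j(w_j)$ and $b_ju_j^*=g_j(w_j)$, where $f_j$ is smooth and strictly increasing, and $g_j$ is continuous and monotone. Define $F,G$ as in Lemma 1, so that $G=\phi(F)$ with $\phi$ increasing. We prove the conclusion of Lemma 1 at $p$. The last two paragraphs of the proof of Theorem 1 then give Theorem 3, since Lemma 4 supplies such a point at every interior level of every $w_i$.

\head{Step 1}. The form $dw_i\wedge dF$ cannot vanish, with all its derivatives, along an arc of a level curve of $w_i$.

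\head{Proof of Step 1}. Put $\xi_i=1$, $\xi_j=0$ for $j\ne i$, and $\eta_j=f_j'$ for all $j$. Then $\Omega=dw_i\wedge dF$, and $\Omega_{E_0(k)}=f_k'(w_k)\,dw_i\wedge dw_k$ for $k\ne i$. By ($*$), $f_k'(w_k)$ would vanish along the arc. But $w_k$ runs through an interval along it, and $f_k$ is strictly increasing. $\blacksquare$

\head{Step 2}. Each $g_i$ is smooth on a punctured neighborhood of $w_i(p)$.

\head{Proof of Step 2}. Choose $k\ne i$, and use the coordinates $(t,s)=(w_i,w_k)$ on a small rectangle around $p$. Call $t$ degenerate if $\partial_sF(t,\cdot)\equiv0$. If degenerate values accumulated at $w_i(p)$, repeated use of Rolle's theorem would show that $\partial_sF$ and all its derivatives vanish on $\{t=w_i(p)\}$. This contradicts Step 1, since $dw_i\wedge dF=\partial_sF\,dt\wedge ds$.

It thus suffices to prove smoothness near a nondegenerate value $t_0$. Near some point on that level, $(t,z)=(w_i,F)$ are coordinates, and
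\[g_i(t)=\phi(z)-\sum_{j\ne i}g_j(w_j(t,z)).\]
Multiply by a test function $\psi(z)$ with small support and integral one, and integrate in $z$. The term containing $\phi$ does not depend on $t$. For $j\ne i$, pairwise independence of the gradients gives $\partial_zw_j\ne0$. So $s=w_j(t,z)$ has a smooth solution $z=z_j(t,s)$, and the $j$-th integral is
\[\int\psi(z_j(t,s))\,|\partial_sz_j(t,s)|\,g_j(s)\,ds.\]
This is smooth in $t$ near $t_0$, and hence so is $g_i$. $\blacksquare$

\gap
Let $V$ be the set of $y$ near $p$ with $w_j(y)\ne w_j(p)$ for all $j$. It is open, and dense in a neighborhood of $p$. On $V$, both $F$ and $G$ are smooth. Moreover, $dF\wedge dG=0$ there, since otherwise $(F,G)$ would be a local diffeomorphism, contrary to $G=\phi(F)$. Take $\xi_j=f_j'$ and $\eta_j=g_j'$, and apply ($*$) at all points of $V$, first with $E_0$ and then with $E_0(j)$. We obtain
\[f_j'(s)g_k'(t)=g_j'(s)f_k'(t)\]
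at $(s,t)=(w_j(y),w_k(y))$ for $y\in V$. By density and continuity, this holds for all $s\ne w_j(p)$ near $w_j(p)$ and all $t\ne w_k(p)$ near $w_k(p)$.

No $f_k'$ vanishes on an interval. Hence there is one constant $c$ such that $g_j'=cf_j'$ on a punctured neighborhood of $w_j(p)$, for every $j$. As $g_j$ is continuous, $g_j-cf_j$ is constant near $w_j(p)$. Finally, Step 1 shows that $F$ is not constant on any open set, so that $c>0$. $\blacksquare$

\subsection{Proof of Proposition 2}
If $d=1$, consider the open set of $w$ with $w_j'>0$ on $X$ for all $j$. Put $u_j=w_j$ and $u_j^*=e^{w_j}$. Both sums are strictly increasing on $X$, and so they represent the same order.

Let $d=2$ and $n\ge3$. Write $D_j=\partial_1w_j\partial_2w_1-\partial_2w_j\partial_1w_1$. Consider the set of $w$ such that, on $X$,
\[\partial_2w_j>0\ \ (j\in N),\qquad D_2<0,\qquad D_j>0\ \ (j\ge3),\]
and $w_1(s,-1)<0<w_1(s,1)$ for all $s\in[-1,1]$. This set is open. It contains the profile given by $w_1=x_2$, $w_2=x_2-x_1$, and $w_j=x_2+jx_1$ for $j\ge3$.

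For $w$ in this set, the zero set of $w_1$ in $X$ is a smooth graph $\gamma(s)=(s,h(s))$. The derivative of $w_j\circ\gamma$ is $D_j/\partial_2w_1$. Therefore,
\[f(w_2(\gamma(s)))=-\sum_{j\ge3}w_j(\gamma(s))\]
defines a smooth function $f$ with positive derivative on a compact interval. Extend it to such a function on $\mathbb{R}$. Put $u_2=f(w_2)$, and $u_j=w_j$ for $j\ne2$. Both $u_1$ and $v=\sum_ju_j$ vanish on the graph and are strictly increasing in $x_2$. Hence $v>0$ if and only if $u_1>0$. Define
\[u_1^*=u_1+\mathbf{1}_{\{u_1>0\}},\qquad u_j^*=u_j\ \ (j\ge2).\]
Then $\sum_ju_j^*=v+\mathbf{1}_{\{v>0\}}$ represents the same order as $v$, and so (A) and (H) hold. As a function of $u_1$, however, $u_1^*$ jumps at the interior value $0$. $\blacksquare$

\subsection{Proof of Proposition 3}
Fix $1\le k\le4$ and nonzero integers $c_1,...,c_k$. Consider the set of $w$ such that $\sum_\ell c_\ell w(p_\ell)=0$ for some distinct points $p_1,...,p_k\in O$. It is a countable union of closed sets, because the space of such tuples is a countable union of compact sets. For $D\ge3$, polynomials of degree at most $D$ take arbitrary values at $k$ distinct points. Hence, for each $w$, the map
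\[(q,p_1,...,p_k)\mapsto\sum_\ell c_\ell(w+q)(p_\ell)\in\mathbb{R}^n\]
is a submersion. Its zero set has dimension $\dim\mathscr{Q}_D+kd-n<\dim\mathscr{Q}_D$, and projects to a null subset of $\mathscr{Q}_D$. So the union of these sets of profiles is negligible. Remove it, together with the negligible sets $\{w\,|\,w_i(p)=w_i(p')\}$, $i\in N$, for two fixed distinct $p,p'\in X$.

For any remaining $w$, the equality $w(x)-w(y)=w(z)-w(z')$ implies the equality $\delta_x-\delta_y=\delta_z-\delta_{z'}$ of Dirac measures. Put $u_i=w_i$ and $u_i^*=e^{w_i}$, and use $\sum_ie^{w_i}$ as both the ethical Alt's utility function and the ethical NM utility function. The Pareto criterion and (i) are immediate, and (I) follows from the implication just noted. Since each $w_i(X)$ is a nondegenerate interval, no $u_i^*$ is an affine function of $u_i$. $\blacksquare$

\section*{References}
\begin{description}
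\item{[1]} Alt, F. 1936. \"Uber die Messbarkeit des Nutzens. Zeitschrift f\"ur National\"okonomie 7, 161-169.

\item{[2]} Bochnak, J., Coste, M., Roy, M.-F. 1998. Real Algebraic Geometry. Springer, Berlin.

\item{[3]} Broome, J. 1991. Weighing Goods. Blackwell, Oxford.

\item{[4]} Chateauneuf, A., Wakker, P. 1993. From Local to Global Additive Representation. J. Math. Econ. 22, 523-545.

\item{[5]} Fleurbaey, M., Mongin, P. 2016. The Utilitarian Relevance of the Aggregation Theorem. Am. Econ. J. Microecon. 8(3), 289-306.

\item{[6]} Gromov, M. 1986. Partial Differential Relations. Springer, Berlin.

\item{[7]} Harsanyi, J. C. 1955. Cardinal Welfare, Individualistic Ethics, and Interpersonal Comparisons of Utility. J. Political Econ. 63, 309-321.

\item{[8]} Harvey, C. M. 1999. Aggregation of Individuals' Preference Intensities into Social Preference Intensity. Soc. Choice Welf. 16, 65-79.

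\item{[9]} Hilbert, D. 1902. Mathematical Problems. Bull. Amer. Math. Soc. 8, 437-479.

\item{[10]} Hosoya, Y. 2023. Utilitarian Theorems and Equivalence of Utility Theories. arXiv:2304.09973.

\item{[11]} Hunt, B. R., Sauer, T., Yorke, J. A. 1992. Prevalence: A Translation-Invariant ``Almost Every'' on Infinite-Dimensional Spaces. Bull. Amer. Math. Soc. 27, 217-238.

\item{[12]} Kuczma, M. 2009. An Introduction to the Theory of Functional Equations and Inequalities, 2nd ed. Birkh\"auser, Basel.

\item{[13]} Lehmann, D. 2017. Relations ab\'eliennes des tissus ordinaires de codimension arbitraire. arXiv:1712.00997.

\item{[14]} Leonetti, P., Schwaiger, J. 2019. The General Linear Equation on Open Connected Sets. arXiv:1905.13541.

\item{[15]} Luce, R. D., Raiffa, H. 1957. Games and Decisions. Wiley, New York.

\item{[16]} von Neumann, J., Morgenstern, O. 1944. Theory of Games and Economic Behavior. Princeton University Press, Princeton.

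\item{[17]} Pereira, J. V., Pirio, L. 2015. An Invitation to Web Geometry. Springer, Cham.

\item{[18]} Rad\'o, F., Baker, J. A. 1987. Pexider's Equation and Aggregation of Allocations. Aequationes Math. 32, 227-239.

\item{[19]} Ripoll, O. 2007. Properties of the Connection Associated with Planar Webs and Applications. arXiv:math/0702321.

\item{[20]} Sen, A. 1976. Welfare Inequalities and Rawlsian Axiomatics. Theory Decis. 7, 243-262.
\end{description}

\end{document}
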